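# Convergence of two-step Newton methods from a ball of starting points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semilocal theorems for two-step Newton methods in Banach spaces use a bound $\nu$ on the first correction at a point $x_0$, a center-Lipschitz constant $L_0$ and a Lipschitz constant $L$. We extend them from the single starting point $x_0$ to a ball of starting points, assuming that the operator is defined on an explicit larger ball. For the third-order method with frozen derivative, our conditions are optimal in two cases. If $L_0=L$ and $h=L\nu<1/2$, we find the largest possible radius. It decays like $1/\ln\frac1{1-2h}$ as $h\to1/2$, whereas the known radius is proportional to $1-2h$. If $L$ is unrestricted, we find the exact threshold for $L_0$ in terms of $\nu$ and the radius. In particular, the method converges from $x_0$ when $L_0\nu<0.273$, with no Lipschitz condition, and no constant above $0.275$ has this property. For fixed $L_0<L<\infty$ we prove sufficiency only.

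**AMS Subject Classification.** 65J15, 65H10, 47J25, 49M15.

**Key Words.** Two-step Newton method, Banach space, majorizing sequence, center-Lipschitz condition, convergence ball, optimal radius.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. We approximate a solution $x^*$ of
$$F(x)=0 \tag{1.1}$$
by the iteration
$$z_{k+1}=z_k-F'(z_p)^{-1}F(z_k),\qquad p=p(k)=m\lfloor k/m\rfloor,\quad m\in\{1,2\}. \tag{1.2}$$
For $m=1$ this is Newton's method, and pairs of steps form the fourth-order two-step method. For $m=2$ each derivative is used twice, which gives the third-order two-step method. The latter is our main subject.

Fix $x_0\in D$ with $F'(x_0)$ invertible. For $\nu\ge0$, $0<L_0\le L$ and all $x,y\in D$, consider the conditions
$$\|F'(x_0)^{-1}F(x_0)\|\le\nu, \tag{1.3}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|, \tag{1.4}$$
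$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|. \tag{1.5}$$

Under these conditions, Magreñán and Argyros [10, Theorems 4.1 and 5.1] prove convergence of both methods from $z_0=x_0$. Their basic criterion for $m=2$ is
$$\tfrac14\Big(3L_0+L+\sqrt{(3L_0+L)^2+L(4L_0+L)}\Big)\nu\le\tfrac12 . \tag{1.6}$$
It forces $L_0\nu\le2/(4+\sqrt{21})<0.234$, and it forces $\nu\to0$ as $L\to\infty$. They treat the local case $F(x_0)=0$ separately and obtain the radius $2/(2L_0+5L)$.

The Kantorovich condition $h=L\nu\le1/2$ also suffices for $m=2$; see [11] and [9, Corollary 3.1]. Generalized conditions and restricted domains are studied in [1,2,9]. Newton's method under (1.4) without (1.5) is studied in [7].

A usual way to admit starting points $z_0\ne x_0$ is to verify the Kantorovich condition again at $z_0$. For both methods this works when
$$\|z_0-x_0\|<\frac{1-2h}{4L}. \tag{1.7}$$
This is the radius in the robust Kantorovich theorem of Ferreira and Svaiter [6, Theorem 2.1]. Ezquerro and Hernández-Verón [4,5] obtain convergence balls for Newton's method around auxiliary points.

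We compare $\{z_k\}$, term by term, with a convergent sequence issued from $x_0$. This gives two results.

**(A)** Under (1.3)–(1.5), if the majorizing sequence of Section 2 has limit below $1/L_0$, both methods converge from an explicit ball about $x_0$. For $m=2$, $L_0=L$ and $h<1/2$, the radius $\varrho(h)/L$ is the largest possible, and
$$\varrho(h)\ge\frac1{10+c\,\ell},\qquad \ell=\ln\frac1{1-2h},\qquad c=\frac2{\ln(8/3)}=2.039\ldots \tag{1.8}$$
Moreover, $c\,\ell\,\varrho(h)\to1$ as $h\to1/2$.

**(B)** Under (1.3) and (1.4) alone, both methods converge from all points within distance $\rho$ of $x_0$ if $L_0$ is less than a threshold $\Lambda(\nu,\rho)$. If $L_0>\Lambda(\nu,\rho)$, they can break down even when $F'$ is Lipschitz. For $m=2$ and $\rho=0$, the criterion $L_0\nu<0.273$ suffices. It is weaker than (1.6) for every $L\ge L_0$.

In both results, $D$ must contain a ball specified in the theorem. We do not determine the optimal conditions for fixed $L_0<L<\infty$.

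The majorant principle and the analysis of the modified Newton method are due to Kantorovich [8]. Our extremal operators give each step its own coordinate. This device was suggested by the description of Newton iterates through derivation trees in [3].

Sections 2 and 3 study the scalar sequences. Sections 4 and 5 prove (A) and (B), respectively. Section 6 contains examples.

## 2 Majorizing sequences under the Lipschitz condition

Let $K_k=L_0$ if $p(k)=0$, and $K_k=L$ otherwise. Define
$$t_0=0,\quad d_0=\nu,\quad t_{k+1}=t_k+d_k,\quad d_{k+1}=\frac{K_k\,d_k\,(t_k-t_{p(k)}+d_k/2)}{1-L_0t_{p(k+1)}}. \tag{2.1}$$
These terms are no larger than those of the majorizing sequences in [10], written with a single index. The criteria of [10] serve to guarantee that
$$L_0t_k<1\quad\text{for all }k. \tag{2.2}$$
Under (2.2), put $t^*=\lim t_k$.

For $\rho\ge0$, define a second sequence by $\eta_0=\rho$ and
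$$\eta_{k+1}=\frac{L(\lambda_k\eta_k+d_k\eta_p)}{1-L_0(t_p+\eta_p)},\qquad
\lambda_k=\begin{cases}\eta_k/2,&k=p,\\ t_k-t_p+\eta_p+\eta_k/2,&k>p.\end{cases} \tag{2.3}$$
Call $\rho$ *admissible* if every denominator in (2.3) is positive. Let $\rho^*$ be the supremum of the admissible values.

**Lemma 2.1** *Assume (2.2).*

*(a) There is a sequence $\sigma_n\downarrow\rho^*$ such that, for $\rho=\sigma_n$, the first nonpositive denominator in (2.3) exists and equals zero.*

*(b) If $L_0t^*<1$, then $\rho^*>0$. For $\rho<\rho^*$ we have $\eta_k<2/L$ and $\eta_k\to0$.*

**Proof.** (a) While it is defined, $\eta_k$ is continuous and nondecreasing in $\rho$, and it vanishes at $\rho=0$. Hence the denominators with $p\le mn$ are all positive exactly on an interval $[0,\sigma_n)$. At $\rho=\sigma_n$ the first nonpositive one is zero by continuity. Clearly $\sigma_n\downarrow\rho^*$.

(b) Put $\gamma=1-L_0t^*$ and $\delta=\gamma/(10L)$. Choose a multiple $P$ of $m$ such that $d_k\le\delta$ for $k\ge P$. If $\eta_P\le\delta$, induction shows that all later denominators are at least $0.9\gamma$ and that
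$$\eta_{k+1}\le3.5L\delta^2/(0.9\gamma)\le\delta .$$
Thus every small $\rho$ is admissible.

Since $L\eta_{k+1}\ge(L\eta_k)^2/2$, a value $L\eta_k\ge2$ would persist and contradict admissibility.

Now let $\rho=\theta\bar\rho$, where $\theta<1$ and $\bar\rho$ is admissible, and use bars for the sequence starting at $\bar\rho$. Suppose that $\eta_p\le\theta'\bar\eta_p$ with $\theta'\le\theta$. In each of the next $m$ steps, the numerator is at most $\theta'$ times the barred numerator. Also,
$$\frac{1-L_0(t_p+\bar\eta_p)}{1-L_0(t_p+\eta_p)}\le1-L_0(1-\theta)\bar\eta_p .$$
It follows that
$$\eta_{mn}\le\bar\eta_{mn}\prod_{i<n}\big(1-L_0(1-\theta)\bar\eta_{mi}\big).$$
If $\sum_i\bar\eta_{mi}$ converges, the first factor tends to zero. Otherwise the product does, while the first factor is bounded. Hence $\eta_{mn}\to0$. The denominators then tend to $\gamma>0$, and (2.3) gives $\eta_k\to0$. ∎

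For the rest of this section let $m=2$, and put
$$u_n=1-L_0t_{2n},\qquad a_n=Ld_{2n}/u_n,\qquad \xi_n=L\eta_{2n}/u_n .$$
For $0\le a\le1/2$ and $0\le\xi<1$, define
$$\omega(a)=1-a-\frac{a^2}2,\qquad q=\frac{a+\xi/2}{1-\xi},\qquad
\Theta(a,\xi)=\frac{q(a+\xi+q\xi/2)+a^2/2}{(1-\xi)\,\omega(a)} .$$
The function $\Theta$ increases in both variables.

**Lemma 2.2** *Suppose that the sequences are defined up to index $2n$ with positive denominators, and that $u_n>0$, $a_n\le1/2$ and $\xi_n<1$. Then*
$$u_{n+1}\ge u_n\omega(a_n),\qquad (1-2a_{n+1})u_{n+1}^2\ge(1-2a_n)u_n^2,\qquad \xi_{n+1}\le\xi_n\Theta(a_n,\xi_n), \tag{2.4}$$
*with equality throughout if $L_0=L$. If also $\Theta(a_n,\xi_n)\le1$, then (2.2) holds and $\rho$ is admissible. If in addition $a_n<1/2$, then $L_0t^*<1$.*

**Proof.** Write $a=a_n$ and $\xi=\xi_n$. From (2.1),
$$Ld_{2n+1}\le u_na^2/2,\qquad 2Ld_{2n+2}u_{n+1}\le u_n^2(a^3+a^4/4).$$
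Since $\omega(a)^2=1-2a+a^3+a^4/4$, the first two inequalities follow. From (2.3),
$$L\eta_{2n+1}\le u_nq\xi,\qquad L\eta_{2n+2}\le u_n\,\xi\,\omega(a)\Theta(a,\xi),$$
which gives the third. All these estimates are equalities if $L_0=L$.

The second inequality implies $a_{n+1}\le a_n$. So if $\Theta(a_n,\xi_n)\le1$, induction shows that $a_j$ and $\xi_j$ are nonincreasing for $j\ge n$. It also gives $u_j>0$ and $u_j^2\ge(1-2a_n)u_n^2$. ∎

Since $\Theta(a,0)\le1$, the condition $h\le1/2$ implies (2.2). When $L_0=L$ we have $a_0=h$ and $\xi_0=L\rho$, so $L\rho^*$ depends only on $h$. We denote it by $\varrho(h)$. The sequences (2.1) and (2.3) are nondecreasing in $L_0$, so $\rho^*\ge\varrho(h)/L$ for all $L_0\le L$.

**Lemma 2.3** *Inequality (1.8) holds for $0\le h<1/2$. Moreover, $\varrho(1/2)=0$, and*
$$1/\varrho(h)=c\,\ell+O(\ln\ell)\quad\text{as }h\to1/2 .$$

**Proof.** Take $L_0=L$, and put $\kappa=\sqrt{1-2h}$ and $s_n=\kappa/u_n$. By (2.4),
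$$1-2a_n=s_n^2,\qquad \omega(a_n)=\frac{3+6s_n^2-s_n^4}8,\qquad u_{n+1}-\kappa=\frac{(1-s_n)^2(3+s_n)}8\,(u_n-\kappa).$$
Hence
$$(3/8)^n\le u_n\le\kappa+(3/8)^n. \tag{2.5}$$
A direct calculation gives $\Theta(\tfrac12,\xi)=(1+\xi+\xi^2/3-\xi^3)/(1-\xi)^3$. Consequently,
$$\Theta(\tfrac12,\xi)\ge1+4\xi,\qquad 1/\Theta(\tfrac12,\xi)\ge1-4\xi. \tag{2.6}$$
Indeed, after clearing denominators, the two differences are $\xi^2(\frac{28}3-12\xi+4\xi^2)$ and $\xi^2(\frac{20}3+\frac43\xi-4\xi^2)$. Both are nonnegative on $[0,1)$.

*Lower bound.* Let $h<1/2$ and $N=\lceil\ln(1/\kappa)/\ln(8/3)\rceil$, so that $c\ell\le4N\le c\ell+4$. By (2.5), $u_N\le2\kappa$, and therefore $a_N\le3/8$.

Take $1/\xi_0=6+4N$. By (2.6), $1/\xi_{n+1}\ge1/\xi_n-4$, so $\xi_n\le1/6$ for $n\le N$. Since $\Theta(3/8,1/6)<0.86$, Lemma 2.2 shows that this starting value is admissible. Thus $1/\varrho(h)\le6+4N$, which proves (1.8).

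*Upper bound.* Let $h>0$ and let $\rho>0$ be admissible, so that all $\xi_n<1$. The numerator of $\Theta$ is a quadratic in $a$ with nonnegative coefficients. Therefore
$$\Theta(a_n,\xi)\ge\frac{\Theta(\frac12,\xi)}{\gamma_n},\qquad\gamma_n=\frac{1+2s_n^2}{(1-s_n^2)^2}\ge1 .$$
Fix $M\ge1$ and put $Y_n=\gamma_n\cdots\gamma_{M-1}/\xi_n$ for $n\le M$. Then $Y_n>1$, and (2.6) gives $Y_{n+1}\le Y_n/(1+4/Y_n)$. Since $\ln(1+x)\ge x/(1+x)$, the quantity $Y_n+4\ln Y_n$ decreases by at least $4$ at each step. Hence
$$Y_0+4\ln Y_0>4M. \tag{2.7}$$

If $h=1/2$, then $Y_0=1/\xi_0$ for every $M$, and (2.7) is impossible for large $M$. So $\varrho(1/2)=0$.

If $h<1/2$ is close to $1/2$, take $M=N-\lceil\ln N\rceil$. By (2.5), $s_n\le(3/8)^{N-1-n}$, so $\gamma_0\cdots\gamma_{M-1}=1+O(1/N)$. Let $\xi_0\uparrow\varrho(h)$ in (2.7) and use $1/\varrho(h)\le6+4N$. We obtain $1/\varrho(h)\ge4N-O(\ln N)$. ∎

## 3 Majorizing sequences under the center-Lipschitz condition

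Set $w_0=0$ and $w_{k+1}=\nu+L_0w_k^2/2$. Set $\varepsilon_0=\rho$, $r_k=w_k+\varepsilon_k$, and
$$\varepsilon_{k+1}=\frac{L_0\big[\varepsilon_k(w_k+\varepsilon_k/2+r_p)+r_p(w_{k+1}-w_k)\big]}{1-L_0r_p}. \tag{3.1}$$
Equivalently,
$$r_{k+1}=\nu+\tfrac12L_0r_k^2+L_0r_p(r_k+r_{k+1}-2w_k). \tag{3.2}$$
The quantities $w_k$, $w_{k+1}-w_k$ and $\varepsilon_k$ are nonnegative and nondecreasing in $L_0$. Let $\Lambda(\nu,\rho)$ be the supremum of those $L_0$ for which all denominators in (3.1) are positive.

**Lemma 3.1** *If $L_0<\Lambda(\nu,\rho)$, then $w_k\uparrow w^*<1/L_0$ and $\varepsilon_k\to0$.*

**Proof.** Choose $\bar L\in(L_0,\Lambda)$, put $\theta=L_0/\bar L$, and use bars for the sequences built with $\bar L$. Then $w_k\le\bar w_k<1/\bar L$. The identity
$$w_{k+1}-w_k=\tfrac12L_0(w_k+w_{k-1})(w_k-w_{k-1})$$
gives $w_{k+1}-w_k\le\theta^k(\bar w_{k+1}-\bar w_k)$. Induction in (3.1) now gives $\varepsilon_k\le\theta^k\bar\varepsilon_k$. Finally, $\bar L\bar\varepsilon_{k+1}\ge(\bar L\bar\varepsilon_k)^2/2$, so $\bar L\bar\varepsilon_k<2$, as in Lemma 2.1. ∎

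**Lemma 3.2** *Let $L_0=1$. Suppose that (3.1) is defined, with positive denominators, up to an index $P$ divisible by $m$.*

*(a) If $r_P\le s<1$ and $\nu+\frac52s^2-2sw_P\le s$, then $r_k\le s$ for all $k\ge P$.*

*(b) If $\varepsilon_P>0$ and $3w_P+\frac52\varepsilon_P>1$, then some denominator in (3.1) is nonpositive.*

**Proof.** (a) By (3.2) and induction,
$$(1-r_p)(r_{k+1}-s)=\nu+\tfrac12r_k^2+r_p(r_k+s-2w_k)-s\le\nu+\tfrac52s^2-2sw_P-s\le0 .$$

(b) If all denominators were positive, induction would give, for $k\ge P$,
$$\varepsilon_{k+1}\ge\frac{2w_P+\frac32\varepsilon_P}{1-w_P-\varepsilon_P}\,\varepsilon_k .$$
The factor exceeds $1$, so $\varepsilon_k\to\infty$, a contradiction. ∎

**Lemma 3.3** *For $m=2$, the number $h^*=\nu\Lambda(\nu,0)$ is independent of $\nu>0$, and $0.273\le h^*\le0.275$. If $\rho=0$ and $L_0\nu\le0.273$, then $r_k\le5\nu/4$ for all $k$.*

**Proof.** Independence follows by scaling. Take $L_0=1$ and $\rho=0$. For $\nu=0.273$ we have $r_1=\nu$ and the following rounded values.

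| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $w_k$ | .31026 | .32113 | .32456 | .32567 | .32603 | .32615 | .32619 |
| $r_k$ | .31026 | .32602 | .33060 | .33215 | .33259 | .33272 | .33272 |

Lemma 3.2(a) with $P=8$ and $s=1/3$ requires $w_8\ge0.32616\overline6$, which holds. Thus $r_k\le1/3<5\nu/4$ for all $k$. Since $r_k/\nu$ is nondecreasing in $L_0\nu$, the last assertion follows.

For $\nu=0.275$ one finds $w_6>0.3289$ and $\varepsilon_6>0.0070$, so Lemma 3.2(b) applies. ∎

## 4 Convergence under the Lipschitz condition

We write $\bar U(x,r)$ for the closed ball with center $x$ and radius $r$. In the proofs we replace $F$ by $F'(x_0)^{-1}F$ and translate $x_0$ to $0$. Then $F'(0)=I$, and the Banach lemma gives
$$\|F'(x)^{-1}\|\le\frac1{1-L_0\|x\|}\quad\text{if }x\in D,\ L_0\|x\|<1. \tag{4.1}$$
We denote by $\{x_k\}$ the sequence (1.2) started at $x_0$.

**Theorem 4.1** *Let $m\in\{1,2\}$. Assume (1.3)–(1.5), (2.2) and $L_0t^*<1$. Let $0\le\rho<\rho^*$, and suppose that $\bar U(x_0,R)\subseteq D$, where $R=\sup_k(t_k+\eta_k)$.*

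*Then (1.1) has a solution $x^*\in\bar U(x_0,t^*)$. For every $z_0\in\bar U(x_0,\rho)$, the sequence (1.2) is well defined, stays in $\bar U(x_0,R)$ and converges to $x^*$, with*
$$\|z_k-x_k\|\le\eta_k,\qquad\|z_k-x^*\|\le t^*-t_k+\eta_k. \tag{4.2}$$
*There is no other solution $x\in D$ with $L_0(\|x-x_0\|+t^*)<2$.*

**Proof.** The treatment of $\{x_k\}$ is the standard one. With $\Delta_k=x_{k+1}-x_k$,
$$F(x_{k+1})=\int_0^1[F'(x_k+\tau\Delta_k)-F'(x_p)]\Delta_k\,d\tau .$$
Use (1.4) if $p=0$, and (1.5) otherwise. Together with (4.1), this gives $\|\Delta_k\|\le d_k$ by induction. Hence $x_k\to x^*$ and $\|x_k-x^*\|\le t^*-t_k$. Since $F(x_k)=-F'(x_p)\Delta_k\to0$, we have $F(x^*)=0$.

Put $E_k=z_k-x_k$ and assume that $\|E_j\|\le\eta_j$ for $j\le k$. Then $\|z_p\|\le t_p+\eta_p<1/L_0$, so $z_{k+1}$ is defined. Subtracting the two iterations gives
$$F'(z_p)E_{k+1}=\int_0^1[F'(z_p)-F'(x_k+\tau E_k)]E_k\,d\tau-[F'(z_p)-F'(x_p)]\Delta_k .$$
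The distance from $z_p$ to $x_k+\tau E_k$ is at most $(1-\tau)\eta_k$ if $k=p$. Otherwise it is at most $\eta_p+t_k-t_p+\tau\eta_k$. So the right side has norm at most $L(\lambda_k\eta_k+d_k\eta_p)$, and (4.1) yields $\|E_{k+1}\|\le\eta_{k+1}$. This proves (4.2). Convergence follows from Lemma 2.1.

Finally, any solution $x$ satisfies $\|x-x^*\|\le\frac12L_0(\|x\|+t^*)\|x-x^*\|$ by (1.4). This gives uniqueness. ∎

**Theorem 4.2** *Let $m=2$, $L_0=L$ and $0\le h\le1/2$. There is an operator $F:\ell_1\to\ell_1$ satisfying (1.3)–(1.5) with the following properties.*

*(a) For each $\rho<\varrho(h)/L$, some starting point at distance $\rho$ from $x_0$ gives equality in (4.2) for all $k$.*

*(b) For each $\rho>\varrho(h)/L$, some starting point in $\bar U(x_0,\rho)$ leads to an iterate $z_{2n}$ at which $F'$ is singular.*

*For each such $\rho$, property (b) can also be realized in finite dimension.*

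**Proof.** By scaling, assume that $L=1$. Write the elements of $\ell_1$ as
$$x=\sum_{i\ge0}\alpha_ie_i+\sum_{n\ge0}\beta_nf_n,\qquad\|x\|=\sum|\alpha_i|+\sum|\beta_n| .$$
Put $S_j=\sum_{i<j}\alpha_i$ and $\beta^\pm=\max(\pm\beta,0)$. Let $x_0=0$ and $F=I-G$. The components of $G$ along $e_j$ and $f_n$ are $G^e_0=\nu$, $G^f_0=0$ and
$$G^e_{j+1}=S_{p(j+1)}\alpha_{j+1}+\alpha_j\big(S_j-S_{p(j)}+\tfrac12\alpha_j\big),$$
$$G^f_{n+1}=(S_{2n}-\alpha_{2n}+\beta_n)\beta_{n+1}+\tfrac12(\beta_{n+1}^-)^2+(\alpha_{2n+1}-\alpha_{2n})\beta_n+\tfrac12(\beta_n^+)^2 .$$

*The hypotheses.* In the whole list of components, each product of two distinct variables occurs at most once, with coefficient $\pm1$. Each of $\alpha_j^2$, $(\beta_n^+)^2$ and $(\beta_n^-)^2$ occurs at most once, with coefficient $1/2$.

Termwise estimation shows that $G$ maps $\ell_1$ into itself and that its linearization error at an increment $y$ is at most $\|y\|^2/2$. The map $\beta\mapsto(-\beta^-,\beta^+)$ is an isometry for the sum norm. Hence each column of $G'(x)$ is a $1$-Lipschitz function of $x$. The operator norm on $\ell_1$ is the supremum of the column norms, and $G'(0)=0$. So (1.3)–(1.5) hold.

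*The orbit.* Put
$$b_{2n}=f_n,\qquad b_{2n+1}=-f_{n+1}. \tag{4.3}$$
We claim that, as long as the denominators in (2.3) are positive, the orbit of $\rho f_0$ is
$$z_k=\sum_{i<k}d_ie_i+\eta_kb_k. \tag{4.4}$$
These points have norm $t_k+\eta_k$, so the required derivatives are invertible. It remains to check that
$$F(z_k)+F'(z_{2n})(z_{k+1}-z_k)=0\qquad(k=2n,\ 2n+1). \tag{4.5}$$

The $e$-components of $F$ do not involve $\beta$. By (2.1), the $e$-part of $F(z_k)$ is $-(1-t_{2n})d_ke_k$. The $e$-part of $F'(z_{2n})e_k$ is $(1-t_{2n})e_k$. So (4.5) holds in these components.

In both steps, the variables $\alpha_i$ with $i<2n$ do not change, and $\beta_j=0$ for $j\notin\{n,n+1\}$. The $f_n$-component of $F$ is therefore a fixed multiple of $\beta_n$, since $\beta_n\ge0$. It satisfies (4.5) because $\beta_n$ passes from $\eta_{2n}$ to $0$ and stays there.

For $j\notin\{n,n+1\}$, both terms of (4.5) have zero $f_j$-component. For $j=n+2$ this uses $\beta_{n+1}\le0$ at $z_{2n}$ and $z_{2n+1}$.

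For the $f_{n+1}$-component, write $u=1-t_{2n}$, $d=d_{2n}$, $d'=d_{2n+1}$, and let $\eta,\eta',\eta''$ stand for $\eta_{2n},\eta_{2n+1},\eta_{2n+2}$. The derivative of this component at $z_{2n}$ is the functional
$$(u-\eta)\beta_{n+1}+\eta(\alpha_{2n}-\alpha_{2n+1}-\beta_n).$$
Its values at $z_{2n}$ and $z_{2n+1}$ are $-\eta^2/2$ and $-\eta'(u+d+\eta'/2)$. So the two equations (4.5) read
$$(u-\eta)\eta'=\eta(d+\eta/2),\qquad(u-\eta)\eta''=\eta'(d+\eta+\eta'/2)+\eta d'.$$
These are exactly (2.3), which proves (4.4).

*Conclusion.* Taking $\rho=0$ gives $x_k=\sum_{i<k}d_ie_i$ and $x^*=\sum_id_ie_i$. Now (a) follows from (4.4). Furthermore,
$$F'(z_{2n})f_{n+1}=(1-t_{2n}-\eta_{2n})f_{n+1}.$$
By Lemma 2.1(a), the starting points $\sigma_jf_0$ lead to a singular derivative, and $\sigma_j\downarrow\varrho(h)$. This proves (b). Such an orbit uses finitely many coordinates. Restricting $F$ to these coordinates and $f_{n+1}$, and projecting onto them, gives a finite-dimensional example. ∎

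**Remark 4.3** (a) For $\rho=0$, Theorem 4.1 gives the semilocal conclusions of [10]. For $\nu=0$ it is a local theorem. In that case, with $m=2$ and $Q=L\rho/(1-L_0\rho)$, we have $\eta_2/\eta_0=Q^2/2+Q^3/8$. This equals $1$ at $Q=\sqrt5-1$, so
$$\rho^*=\frac4{4L_0+(1+\sqrt5)L}>\frac2{2L_0+5L}.$$
We claim no novelty for this endpoint.

(b) Since $\varrho(1/2)=0$, no radius common to all Banach spaces exists at $h=1/2$.

## 5 Convergence under the center-Lipschitz condition

**Theorem 5.1** *Let $m\in\{1,2\}$. Assume (1.3), (1.4) and $L_0<\Lambda(\nu,\rho)$. Suppose that $\bar U(x_0,R)\subseteq D$, where $R=\sup_kr_k$.*

*Then (1.1) has a solution $x^*\in\bar U(x_0,w^*)$. For every $z_0\in\bar U(x_0,\rho)$, the sequence (1.2) is well defined, stays in $\bar U(x_0,R)$ and converges to $x^*$, with*
$$\|z_k-x^*\|\le w^*-w_k+\varepsilon_k .$$
*There is no other solution $x\in D$ with $L_0(\|x-x_0\|+w^*)<2$.*

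**Proof.** Normalize as in Section 4 and put $G=I-F$, so that $\|G'(x)\|\le L_0\|x\|$. If $\|x\|\le a$, $\|y-x\|\le b$ and $a+b\le R$, the mean value inequality gives
$$\|G(y)-G(x)\|\le L_0b(a+b/2). \tag{5.1}$$

Let $v_0=0$ and $v_{k+1}=G(v_k)$ be the modified Newton iterates. By (5.1) and induction, $\|v_{k+1}-v_k\|\le w_{k+1}-w_k$. So $v_k$ converges to a solution $x^*$, and $\|v_k-x^*\|\le w^*-w_k$.

Assume that $\|z_j-v_j\|\le\varepsilon_j$ for $j\le k$. Then $\|z_p\|\le r_p<1/L_0$, so $z_{k+1}$ is defined. It satisfies
$$z_{k+1}-v_{k+1}=G(z_k)-G(v_k)+G'(z_p)(z_{k+1}-z_k).$$
With $E=\|z_{k+1}-v_{k+1}\|$, we obtain
$$E\le L_0\varepsilon_k(w_k+\varepsilon_k/2)+L_0r_p(E+w_{k+1}-w_k+\varepsilon_k).$$
Hence $E\le\varepsilon_{k+1}$. Convergence follows from Lemma 3.1, and uniqueness is proved as in Theorem 4.1. ∎

**Theorem 5.2** *Let $m\in\{1,2\}$ and $L_0>\Lambda(\nu,\rho)$. There are a finite-dimensional normed space $X$ and an operator $F:X\to X$ satisfying (1.3), (1.4), and (1.5) for some finite $L$, such that (1.2) breaks down at a singular derivative for some $z_0\in\bar U(x_0,\rho)$.*

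**Proof.** After scaling, we may assume that $\Lambda(\nu,\rho)<1<L_0$. Form the sequences of Section 3 with the constant $1$ in place of $L_0$. Let $P$ be the first multiple of $m$ with $r_P\ge1$.

Let $X$ be the span of $e_0,\dots,e_P,f_0,\dots,f_{P+1}$ in $\ell_1$, with the notation of Theorem 4.2. For $k\le P$, put
$$v_k=\sum_{i<k}(w_{i+1}-w_i)e_i,\qquad z_k=v_k+\varepsilon_kb_k .$$
Then $\|z_k\|=r_k$. The points $z_k$ are distinct, because $(\nu,\rho)\ne(0,0)$, and only $z_0$ can be zero.

*Values.* Put $\pi_{2n}=\beta_n^+$ and $\pi_{2n+1}=\beta_{n+1}^-$, and define
$$\Phi(x)=\nu e_0+\sum_{k<P}\Big[\alpha_k\big(S_k+\tfrac12\alpha_k\big)e_{k+1}+\pi_k\big(S_k+\tfrac12\pi_k\big)b_{k+1}\Big].$$
This map is locally Lipschitz, and it is smooth off the hyperplanes $\beta_n=0$. There, the column of $\Phi'$ belonging to $\alpha_i$ has norm at most
$$|S_i+\alpha_i|+\sum_{k>i}|\alpha_k|+\sum_k\pi_k\le\|x\|.$$
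The column belonging to $\beta_n$ has norm at most $|S_k+\pi_k|\le\|x\|$ for a single $k$. Thus $\|\Phi'(x)\|\le\|x\|$ almost everywhere.

For $k<P$, put $\Delta_k=z_{k+1}-z_k$. Then
$$\Phi(z_k)=v_{k+1}+\varepsilon_k(w_k+\varepsilon_k/2)b_{k+1},\qquad\|\Delta_k\|=w_{k+1}-w_k+\varepsilon_k+\varepsilon_{k+1}.$$
By (3.1),
$$z_{k+1}-\Phi(z_k)=r_p\|\Delta_k\|\,b_{k+1}. \tag{5.2}$$

*Derivatives.* For each multiple $p<P$ of $m$, put $A_px=r_p\psi_p(x)b_{p+1}$, where $\psi_p$ is the following functional of norm one.

If $m=1$, choose $\psi_p$ with $\psi_p(\Delta_p)=\|\Delta_p\|$. If $m=2$ and $p=2n$, take
$$\psi_p=\alpha_p-\alpha_{p+1}-\beta_n-\beta_{n+1}.$$
Then $\psi_p(\Delta_p)=\|\Delta_p\|$ and $\psi_p(\Delta_{p+1})=-\|\Delta_{p+1}\|$, while $b_{p+2}=-b_{p+1}$.

In both cases (5.2) becomes
$$z_{k+1}=\Phi(z_k)+A_p(z_{k+1}-z_k)\qquad(k<P). \tag{5.3}$$
Put $A_P=I$. Then $\|A_p\|\le\|z_p\|$ for all multiples $p\le P$ of $m$.

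*Smoothing.* We construct a map $G$ with Lipschitz derivative such that
$$G(0)=\nu e_0,\qquad G(z_k)=\Phi(z_k),\qquad G'(z_p)=A_p,\qquad\|G'(x)\|\le L_0\|x\|. \tag{5.4}$$

Let $\phi$ be a smooth probability density on the matrices, supported where $\|T-I\|\le\delta$. Put $\Phi_1(x)=\int\Phi(Tx)\phi(T)\,dT$. A change of variables in $T$ shows that $\Phi_1$ is smooth away from $0$. The map $\Phi_1-\nu e_0$ is positively homogeneous of degree two, so $\Phi_1'$ is Lipschitz. Also $\|\Phi_1'(x)\|\le(1+\delta)^2\|x\|$, and $\Phi_1\to\Phi$ pointwise as $\delta\to0$.

Correct the values at the nonzero points $z_k$ by adding fixed bump functions, with disjoint supports avoiding $0$, multiplied by $\Phi(z_k)-\Phi_1(z_k)$. For small $\delta$, this gives a map $\Phi_2$ with the required values and with $\|\Phi_2'(x)\|\le L'\|x\|$, where $1<L'<L_0$.

Finally, for each nonzero $z_p$, add the term
$$\chi(|x-z_p|)\,\big(A_p-\Phi_2'(z_p)\big)(x-z_p).$$
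Here $|\cdot|$ is the Euclidean norm, and $\chi$ is a standard logarithmic cutoff. That is, $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ near $0$, $\chi=0$ beyond $\tau$, and $|s\chi'(s)|\le\tau$.

On the support of this term, the new derivative equals $(1-\chi)\Phi_2'(z_p)+\chi A_p+O(\tau)$. Its norm is at most $L'\|z_p\|+O(\tau)$, which is less than $L_0\|x\|$ for small $\tau$. If $z_0=0$, then $A_0=0=\Phi_2'(0)$ already. This proves (5.4).

Take $F=I-G$ and $x_0=0$. For $p<P$ the derivative $I-A_p$ is invertible, since $r_p<1$. By (5.3), the iterates from $z_0$ are $z_1,\dots,z_P$. But $F'(z_P)=0$. ∎

**Corollary 5.3** *Let $m=2$ and assume (1.3) and (1.4). If*
$$L_0\nu<0.273\quad\text{and}\quad\bar U(x_0,5\nu/4)\subseteq D,$$
*then the method converges from $x_0$ to a solution of (1.1). If $L_0\nu>0.275$, it can break down, even when $D=X$ and $F'$ is Lipschitz.*

**Proof.** Combine Lemma 3.3 with Theorems 5.1 and 5.2. ∎

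**Remark 5.4** (a) Suppose that $L_0\nu<1/10$, and put
$$s=\frac{1+\sqrt{1-10L_0\nu}}{5L_0}.$$
If $\rho<s$, Lemma 3.2(a) with $P=0$ applies for $L_0$ and for slightly larger constants. So, under (1.3) and (1.4), both methods converge from every point of the open ball of radius $s$ about $x_0$, provided that $\bar U(x_0,s)\subseteq D$.

(b) We leave the borderline case $L_0=\Lambda(\nu,\rho)$ undecided.

## 6 Numerical examples

In all three examples $m=2$.

**Example 1: A Hammerstein equation.** Following [10], let $X=Y=C[0,1]$, $D=\bar U(0,2.6)$, $x_0=1$ and
$$F(x)(s)=x(s)-1-\int_0^1\mathcal G(s,t)\,x(t)^3\,dt,\qquad\mathcal G(s,t)=\min(s,t)-st .$$
Since $\|F'(x_0)^{-1}\|\le8/5$, we may take $\nu=0.2$, $L_0=2.16$ and $L=3.12$. Then $h=0.624$, so (1.7) gives no ball, and (1.6) fails.

For $\rho=0.05$, the recursions give $a_1<0.287$ and $\xi_1<0.294$, and $\Theta(0.287,0.294)<0.96$. By Lemma 2.2, $\rho^*\ge0.05$ and $L_0t^*<1$. By Lemma 2.1, $R\le1/L_0+2/L<1.6$ for $\rho<0.05$. Theorem 4.1 now gives convergence from every continuous function $z_0$ with $\|z_0-1\|<0.05$.

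**Example 2: A nearly critical problem.** Let $D=X$, $L_0=L=1$ and $1-2h=10^{-8}$. The radius (1.7) is $2.5\cdot10^{-9}$. By (1.8), Theorem 4.1 gives a radius greater than $0.02$.

**Example 3: An oscillating derivative.** On $\mathbb R$, let $x_0=0$ and
$$F(x)=x-\tfrac14-\int_0^x t\sin(\Omega t)\,dt .$$
Conditions (1.3) and (1.4) hold with $\nu=1/4$ and $L_0=1$ for every $\Omega$. The Lipschitz constant of $F'$ on $[0,1/4]$ tends to infinity with $\Omega$, so (1.6) and the Kantorovich condition both fail for large $\Omega$. Corollary 5.3 gives convergence for every $\Omega$.

## References

[1] I. K. Argyros, S. George, Unified convergence analysis of frozen Newton-like methods under generalized conditions, *J. Comput. Appl. Math.* 347 (2019), 95–107.

[2] I. K. Argyros, S. George, Extended convergence of two-step iterative methods for solving equations with applications, *J. Numer. Anal. Approx. Theory* 53 (2024), 187–198.

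[3] J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, *J. ACM* 57 (2010), Article 33.

[4] J. A. Ezquerro, M. A. Hernández-Verón, Domains of global convergence for Newton's method from auxiliary points, *Appl. Math. Lett.* 85 (2018), 48–56.

[5] J. A. Ezquerro, M. A. Hernández-Verón, The Newtonian operator and global convergence balls for Newton's method, *Mathematics* 8 (2020), 1074.

[6] O. P. Ferreira, B. F. Svaiter, A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance, arXiv:1110.3430.

[7] J. M. Gutiérrez, M. A. Hernández, Newton's method under weak Kantorovich conditions, *IMA J. Numer. Anal.* 20 (2000), 521–532.

[8] L. V. Kantorovich, G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[9] Y. Ling, J. Liang, Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces, arXiv:1810.12533.

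[10] Á. A. Magreñán Ruiz, I. K. Argyros, Two-step Newton methods, *J. Complexity* 30 (2014), 533–553.

[11] F. A. Potra, V. Pták, *Nondiscrete Induction and Iterative Processes*, Pitman, Boston, 1984.
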